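\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\overline{\textsc{Regret}}}

\title{Sampling, Regret, and Allocation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aid program that pays to measure need has less money left to relieve it. Jacobsen and Kohli gave nearly matching upper and lower bounds on the minimax regret of this tradeoff, with a phase transition beyond which random allocation is optimal. We give a short proof of their theorem. By conditioning on a single unsampled person, we obtain a lower bound that is linear in the sample size, so that their second-moment calculation and concavity analysis are no longer needed. The argument also shows that one clause of the theorem needs a correction. With $P$ people and a budget of $k$ treatments, random allocation is exactly optimal once the relative cost of measurement reaches $(P-k)/(P-1)$, but it can be beaten between that value and the stated threshold $(P-k)/P$. We give counterexamples in this window and prove that the stated bound fails there by at most $4/27$. Every other clause is recovered with its original constants.
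\end{abstract}

\section{Introduction}

Targeting aid at individuals requires information about them, and that information is often bought from the same budget as the aid. Consider an administrator who can afford to treat $k$ out of $P$ people, and who can learn any one person's welfare for the price of $\lambda$ treatments. How many people should be measured, and how much is lost compared with knowing everyone's welfare for free?

Jacobsen and Kohli~\cite{JK} answer this question in their study of private allocation. Their Theorem~16 says that, up to lower-order terms, one of two strategies is minimax optimal. If $\lambda<1-k/P$, the administrator should draw a large sample and aid its worst-off members. Otherwise, the administrator should measure nobody and allocate at random. This is the one result of their paper with matching upper and lower bounds, and their comparison of individual-level and unit-level targeting under costly sampling rests on it. Its proof optimizes over a two-parameter family of strategies for the upper bound. For the lower bound, it expands the second moment of a hypergeometric variable, shows that the resulting function of the sample size is piecewise concave, and compares three candidate minimizers.

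In this paper, we replace that analysis with one linear inequality (Lemma~\ref{lem:line}). Regret has two sources: money spent on sampling, and aid spent on people who do not benefit. To bound the second, we fix one unsampled person and condition on the event that aid would be wasted on them. What remains is a first moment. A weighted average of the resulting bound and the cost of sampling does not depend on the sample size, so there is nothing left to optimize.

The theorem cannot be proved exactly as printed. Its claim that random allocation is \emph{exactly} optimal is false for some $\lambda$ in a window of width at most $1/P$ next to the threshold (Proposition~\ref{prop:tight}). We prove that claim outside the window, prove it up to an additive $4/27$ inside, and prove all the other claims as stated (Theorem~\ref{thm:main}). As in the original, the upper bound for cheap sampling takes the prescribed numbers of people to be integers; Appendix~\ref{app:diff} removes this convention at a cost of $5/4$. The asymptotic conclusions drawn from the theorem in~\cite{JK} are unaffected.

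\section{Preliminaries}

\subsection{Related Work}

\subsubsection{Allocation with Costly Information}

The underlying model of welfare and treatment is due to Shirali, Abebe, and Hardt~\cite{SAH}. Casacuberta and Hardt~\cite{CH} study how coarse estimates can support good allocations, and Cai et al.~\cite{CGGG} study the choice of whom to screen under a shared budget. For a continuous population with known risk scores, Cortes-Gomez et al.~\cite[Corollary 2]{CDPW} show that, in our notation, the optimal boundary between screening and direct allocation lies at risk $1-\lambda$. This is a Bayesian counterpart of the threshold $k/P=1-\lambda$, but it does not give finite-population regret bounds.

\subsubsection{Sources of the Argument}

The closest work is~\cite[Appendix E.1]{JK}, which contains the only earlier proof known to us. We take from it the two strategies used for the upper bound, the idea of counting missed members of the optimal set and controlling that count by a variance, and the hard distribution. Averaging over a hard distribution is the easy direction of Yao's principle~\cite{Yao}. Conditioning on one coordinate of a random subset and taking a weighted average of linear constraints are both standard devices. Our contribution is their use in Lemma~\ref{lem:line}, the bounds derived from it, and the counterexamples. No result of~\cite{JK} is used.

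\subsection{The Model}

Fix integers $1\le k<P$ and a cost ratio $\lambda\ge0$. (If $k=P$, aiding everyone has zero regret.) Person $i\in[P]$ has unknown welfare $w_i\in[0,1]$, and aid raises it by $\min(\delta_w,1-w_i)$ for a fixed $\delta_w\in(0,1]$. The normalized treatment effect is
\[
 t_i=\min(\delta_w,1-w_i)/\delta_w\in[0,1].
\]
A \emph{strategy} chooses a sample $I\subseteq[P]$ of some size $n$, observes $w_i$ for $i\in I$, and then aids a set $J\subseteq[P]$ with $|J|\le k-\lambda n$. Any of these choices, including $n$, may be random.

Rank people by increasing welfare, breaking ties by index, and let $J^*$ consist of the first $k$. This is an optimal allocation, and the normalized regret of $J$ is
\[
 \regret=\sum_{i\in J^*}t_i-\sum_{i\in J}t_i .
\]
We write $R^*$ for the minimax regret, that is, the infimum over strategies of $\sup_w\E[\regret]$. Throughout, we abbreviate
\[
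 p=\frac kP,\qquad r=\frac{k}{P-1},\qquad \lambda_c=\frac{P-k}{P-1},\qquad
 n^*=\frac{Pk}{P\lambda+k},\qquad k^*=pn^*.
\]
Note that $k^*+\lambda n^*=k$ and $(1-p)r=p\lambda_c$.

\section{Minimax Regret when Sampling is Costly}\label{sec:main}

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{thm:main}
The minimax regret satisfies the following bounds.
\begin{enumerate}
\item[(a)] Random allocation gives $R^*\le k(1-k/P)$. If $n^*$ and $k^*$ are integers, then sampling $n^*$ people and aiding the $k^*$ worst-off among them gives
\[
 R^*\le\frac{P\lambda k}{P\lambda+k}+\sqrt{\frac{\min(Pk,P^2\lambda)}{16(P\lambda+k)}}.
\]
\item[(b)] For every $\lambda$,
\[
 R^*\ge\min\left\{\frac{(P-1)\lambda k}{(P-1)\lambda+k},\ k\left(1-\frac kP\right)\right\}.
\]
In particular, $R^*=k(1-k/P)$ whenever $\lambda\ge\frac{P-k}{P-1}$.
\item[(c)] If $\lambda<\frac{P-k}{P}$, then $R^*\ge\dfrac{(P\lambda-\frac14)k}{P\lambda+k}$.
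\item[(d)] If $\lambda\ge\frac{P-k}{P}$, then $R^*\ge k(1-k/P)-p^2(1-p)\ge k(1-k/P)-\frac4{27}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) appear in~\cite[Theorem 16]{JK}, whose remaining clause is (d) with no subtracted term. Part (b) proves that clause for $\lambda\ge\lambda_c$, and it already establishes the phase transition. All three lower bounds come from the following lemma.

\begin{lemma}\label{lem:line}
Let $L$ be a uniformly random $k$-subset of $[P]$. Set $w_i=0$ for $i\in L$ and $w_i=1$ otherwise. For every deterministic strategy with sample size $n$, and every $\theta\in[0,1-p]$,
\begin{equation}\label{eq:line}
 \E[\regret]\ \ge\ \lambda n+\theta\,(k-\lambda n-rn)\ =\ \theta k+n\bigl(\lambda-\theta(\lambda+r)\bigr).
\end{equation}
\end{lemma}

The denominator $P-1$ in $r$ has a simple origin. If a given unsampled person does not need aid, then the $k$ people who do are spread over the other $P-1$ positions.

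\subsection{The Location of the Threshold}

The next result shows that this denominator reflects the problem and not just the proof. For small samples, \eqref{eq:line} with $\theta=1-p$ is attained, even against arbitrary welfare vectors.

\begin{proposition}\label{prop:tight}
Suppose that $n\ge1$ and $k'=k-\lambda n$ are integers with $\max(n,2rn)\le k'\le P-n$. Then
\[
 R^*\le\lambda n+(1-p)(k'-rn)=k(1-p)-pn(\lambda_c-\lambda).
\]
\end{proposition}

For example, take $P=8$, $k=4$, $\lambda=1/2$, and $n=2$. Then $\lambda=(P-k)/P$, so the statement in~\cite{JK} would give $R^*\ge2$, whereas Proposition~\ref{prop:tight} gives $R^*\le27/14$. The failure is not confined to small populations or to the endpoint. For every $k\ge5$, the choice $P=3k-1$, $\lambda=2/3$, $n=3$ satisfies the hypotheses and has $(P-k)/P<\lambda<\lambda_c$.

\section{Discussion}

\subsection{On the Modeling Choices}

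We have kept the game of~\cite{JK}, in which the sample size is chosen before any welfare is observed. Lemma~\ref{lem:line} uses this assumption and says nothing about strategies that decide when to stop as the data arrive. On the other hand, the lower bounds place no restriction on how the observations are used, so they also apply to differentially private strategies within the same budget.

\subsection{Conclusion and Future Work}

The phase transition in allocation with costly sampling follows from one conditional expectation and the trivial bound $\regret\ge\lambda n$. The same calculation explains why sampling can help slightly beyond $\lambda=1-k/P$. We have not determined whether the square-root term in Theorem~\ref{thm:main}(a) is necessary, or how much sequential stopping can save.

\appendix
\section*{Appendices}

\section{Differences between Our Statement and that of Jacobsen and Kohli}\label{app:diff}

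\paragraph{The threshold.}
When comparing candidate sample sizes, the proof in~\cite{JK} sets aside a term $n/(4P)$. It restores this term in the lower bound for $\lambda<1-p$, but not in the lower bound for $\lambda\ge1-p$. At $\lambda=1-p$, the gain in Proposition~\ref{prop:tight} is $np(1-p)/(P-1)$, which is of the same order as the omitted term.

\paragraph{Rounding.}
The upper bound in~\cite{JK} treats $n^*$ and $k^*$ as integers without comment, and some such convention is necessary. For $\lambda>0$, any strategy that samples can aid at most $k-1$ people. The input of Lemma~\ref{lem:line} therefore gives $R^*\ge\min(1,k(1-p))$, while the displayed bound in (a) tends to $0$ with $\lambda$.

For arbitrary parameters, apply inequality~\eqref{eq:upper} below with $n=\lfloor n^*\rfloor$ and $k'=\lfloor k^*\rfloor$. These choices respect the budget and satisfy $\min(k',pn)>k^*-1$ and $\min(n,P-n)\le\min(n^*,P-n^*)+1$. Hence the bound in (a) always holds with an extra $5/4$. Our lower bounds make no assumption about $n^*$ or $k^*$.

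\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:line}}

On this input $t$ is the indicator of $L$, so
\[
 \regret=(k-|J|)+|J\setminus L|\ge\lambda n.
\]
This proves \eqref{eq:line} for $\theta=0$. It also settles the case $n=P$, where $k-\lambda n-rn<0$. Since \eqref{eq:line} is affine in $\theta$, it remains to consider $\theta=1-p$ and $n<P$.

Fix a person $j\notin I$. Let $Z=|I\cap L|$, and let $q$ be the conditional probability that $j\notin L$ given the observations. By symmetry, $q$ is the same for every unsampled person. Thus all but at most $Z$ members of $J$ lie outside $L$ with conditional probability at least $q$, and
\[
 \E[\regret\mid\text{observations}]\ \ge\ k-|J|+q\,(|J|-Z)\ \ge\ \lambda n+q\,(k-\lambda n-Z).
\]
The second step uses $q\le1$ and $|J|\le k-\lambda n$. Because $Z$ is observed,
\[
 \E\bigl[q\,(k-\lambda n-Z)\bigr]=\mathbb{P}(j\notin L)\,\bigl(k-\lambda n-\E[Z\mid j\notin L]\bigr).
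\]
Here $\mathbb{P}(j\notin L)=1-p$. Given $j\notin L$, the set $L$ is a uniform $k$-subset of the other $P-1$ people, so $\E[Z\mid j\notin L]=rn$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Upper Bound}

Since $0\le t_i\le1$, we always have $\regret\le|J^*\setminus J|$. A uniformly random $k$-set misses each member of $J^*$ with probability $1-p$, which gives the first bound in (a).

Now sample $n$ people uniformly and aid the $k'\le n$ of them who come first in the ranking. The count $Z=|I\cap J^*|$ is hypergeometric, with the standard moments
\[
 \E Z=pn,\qquad \operatorname{Var}Z=p(1-p)\frac{n(P-n)}{P-1}\le\frac{\min(n,P-n)}4 .
\]
The strategy aids $\min(k',Z)\ge\min(k',pn)-(pn-Z)_+$ members of $J^*$, where $x_+=\max(x,0)$. Moreover, $\E(pn-Z)_+=\frac12\E|Z-pn|\le\frac12\sqrt{\operatorname{Var}Z}$. Therefore
\begin{equation}\label{eq:upper}
 \E[\regret]\le k-\min(k',pn)+\tfrac14\sqrt{\min(n,P-n)}.
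\end{equation}
Taking $n=n^*$ and $k'=k^*$ proves (a), because $k-k^*=P\lambda k/(P\lambda+k)$ and $P-n^*=P^2\lambda/(P\lambda+k)$.

\subsubsection{Lower Bound}

It suffices to bound the expected regret of each deterministic strategy on the input of Lemma~\ref{lem:line}. Averaging over the coins of a randomized strategy then shows that it incurs at least this much regret on some fixed input.

\paragraph{Part (b).}
Take $\theta=\min\{\lambda/(\lambda+r),\,1-p\}$. The coefficient of $n$ in \eqref{eq:line} is nonnegative, so $\E[\regret]\ge\theta k$, as claimed. The minimum equals $1-p$ exactly when $p\lambda\ge(1-p)r$, that is, when $\lambda\ge\lambda_c$.

\paragraph{Parts (c) and (d), when $n<k$.}
Take $\theta=\min\{\lambda/(\lambda+p),\,1-p\}$. Using $\lambda\ge\theta(\lambda+p)$, $r=p+p/(P-1)$, and $n/(P-1)\le p$ in \eqref{eq:line}, we obtain
\[
 \E[\regret]\ \ge\ \theta k-\frac{\theta pn}{P-1}\ \ge\ \theta k-p^2(1-p).
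\]
If $\lambda\ge1-p$, then $\theta=1-p$ and this is (d), since $p^2(1-p)\le4/27$ on $[0,1]$. If $\lambda<1-p$, then $\theta k=P\lambda k/(P\lambda+k)$ and $p^2(1-p)\le k/(4P)\le k/(4(P\lambda+k))$, which gives (c).

\paragraph{Parts (c) and (d), when $n\ge k$.}
Now $\regret\ge\lambda n\ge\lambda k$, which gives (d). For (c) we have $\lambda<\lambda_c$, so the proof of (b) also gives $\E[\regret]\ge\lambda k/(\lambda+r)$. Hence $\E[\regret]\ge\lambda k/s$, where $s=\min(1,\lambda+r)$. Since $p=r(1-1/P)\ge(s-\lambda)(1-1/P)$, we have $s-\lambda-p\le(s-\lambda)/P$. Consequently,
\[
 \frac{P\lambda k}{P\lambda+k}-\frac{\lambda k}{s}
 =\frac{Pk}{P\lambda+k}\cdot\frac{\lambda(s-\lambda-p)}{s}
 \le\frac{k}{P\lambda+k}\cdot\frac{\lambda(s-\lambda)}{s}
 \le\frac{k}{4(P\lambda+k)},
\]
where the last step uses $\lambda(s-\lambda)\le s^2/4\le s/4$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

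Sample $n$ people uniformly, and aid each sampled person $i$ independently with probability $t_i$. Give the rest of the $k'$ treatments to uniformly random unsampled people, which is possible because $n\le k'\le P-n$. If $u$ is the mean of $t$ outside $I$, then the expected value of the allocation given $I$ is
\[
 \sum_{i\in I}t_i^2+\Bigl(k'-\sum_{i\in I}t_i\Bigr)u=k'u+\sum_{i\in I}t_i(t_i-u).
\]
Let $\bar t$ be the population mean, and let $(i,j)$ be a uniformly random ordered pair of distinct people. Averaging over $I$, the expected value is
\[
 k'\bar t+n\,\E[t_i(t_i-t_j)]=k'\bar t+\tfrac n2\,\E[(t_i-t_j)^2].
\]

Let $a$ and $a-d$ be the means of $t$ on $J^*$ and on its complement, so that $0\le d\le a\le1$ and $\bar t=a-(1-p)d$. With probability $2(1-p)r$, exactly one of $i,j$ lies in $J^*$, and on this event $|t_i-t_j|$ has mean $d$. Jensen's inequality gives $\E[(t_i-t_j)^2]\ge2(1-p)rd^2$. The optimal value is $ka$, so
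\[
 \E[\regret]\le\lambda na+(1-p)(k'd-rnd^2).
\]
Because $k'\ge2rn$, the right-hand side is nondecreasing in both $a$ and $d$ on $[0,1]$. Setting $a=d=1$ gives the bound, and its second form follows from $(1-p)r=p\lambda_c$. \qed

\end{document}
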